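# Describing Convex Sets by Convex Inequalities on Riemannian Manifolds: Existence, Error Bounds and the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Subgradient projection algorithms require the sets of a convex feasibility problem to be given by convex inequalities. In Euclidean space this is no restriction. We ask what it costs in positive curvature. On a complete noncompact surface of non-negative curvature, every compact totally convex set is given by a convex inequality. In each dimension $n\ge3$, this fails for a point and for small balls in a suitable complete manifold of positive curvature. For a compact totally convex set on a complete noncompact surface of positive curvature, we compute the supremum of the Hölder error bound exponents over all describing functions. When the curvature is $1$ along the boundary, it equals $\max\{0,1-\ell^2/\pi^2\}$, where $\ell$ is the length of the longest geodesic in the boundary. If such a set has interior points, then it has a description satisfying the Slater condition if and only if its nearly tangent chords satisfy a Dini condition. A smooth, strictly convex boundary does not suffice.

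**Keywords** Convex feasibility problem · Totally convex set · Error bound · Slater condition · Sectional curvature

**Mathematics Subject Classification** 90C25 · 53C20 · 52A55

## 1 Introduction

The convex feasibility problem (CFP) asks for a common point of finitely many closed convex sets. The cyclic subgradient projection algorithm of Censor and Lent [1] applies when these sets are written as $\{f_i\le0\}$ with convex $f_i$. In Euclidean space this can always be arranged, and in a very good way. The distance function $d_Q$ of a closed convex set $Q$ is convex and has a linear error bound. If $Q$ has interior points, the signed distance also satisfies the Slater condition. Distance functions to closed convex sets remain convex on Hadamard manifolds [2].

Bento and Melo [3] carried the algorithm over to manifolds of non-negative curvature. Wang, Li and Yao [4] treated curvature bounded from below, and proved finite termination under the Slater condition. Later work deals with linear convergence [5], complexity [6] and the subgradient method with other step sizes [7]; see also [8] for weak sharp minima. In these works the functions are given. The introduction of [4] recalls that the functional form loses no generality in Euclidean space, but that argument uses the convexity of distance functions, which positive curvature destroys. This suggests the following question.

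*Which sets are solution sets of convex inequalities on a Riemannian manifold, and how good can the inequalities be made?*

Such a set must be totally convex. Some hypothesis is needed for a converse, since a complete manifold of finite volume has no nonconstant convex function [9]. The closest earlier works known to us are geometric. Alexander and Bishop [10] characterized the smooth filtrations that come from convex functions, and Bangert studied the approximation [11] and the topology [12] of convex sets. Khajehpour and Pouryayevali [13] investigated when the particular function $d_Q$ is convex near $Q$; this holds if $\partial Q$ is a $C^2$ hypersurface with definite second fundamental form, and it can fail in positive curvature. A note of Kleinjohann [14] concerns convex sets and sublevel sets. We have not had access to its text, and we claim no priority for the qualitative fact that a geodesic in the boundary can be an obstruction.

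The purpose of this paper is to answer the question for compact sets on complete noncompact surfaces of positive curvature, and to show what changes in higher dimensions.

- On a complete noncompact surface of non-negative curvature, every compact totally convex set is given by a convex inequality (Theorem 4.1). In each dimension $n\ge3$ there is a counterexample of positive curvature (Theorem 4.2).
- In every dimension, a geodesic in $\partial Q$ limits the error bound exponent of all describing functions through a Dirichlet eigenvalue (Theorem 5.1). For compact solution sets on surfaces, with no geodesic half-line in the boundary, this limit is exact (Theorem 5.2).
- For a compact solution set with interior points on a surface whose curvature is positive along $\partial Q$, the Slater condition can be arranged exactly when a Dini integral is uniformly bounded (Theorem 6.1).

To our knowledge these theorems are new. Two ideas come from other subjects. Multiplying a power of a distance by a weight goes back to Diederich and Fornæss [15], and our exponent is a real analogue of the reciprocal of the Steinness index of Yum [16]. The local modification of a hull in Theorem 4.1 is modelled on the theory of separately convex hulls [17].

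Section 2 fixes the notation, and Sect. 3 contains four lemmas. Sections 4, 5 and 6 treat existence, error bounds and the Slater condition, in that order.

## 2 Notations and Preliminaries

Throughout, $M$ is a complete connected smooth Riemannian manifold of dimension $n\ge2$, with distance $d$, sectional curvature $K$ and closed balls $\mathbb B(x,r)$; see [18]. Geodesics have unit speed and need not be minimal. We write $a_+:=\max\{a,0\}$ and, when the set $Q$ is understood, $U_\delta:=\{d_Q<\delta\}$.

A real function on an open set is *convex* if it is convex along every geodesic in that set. This is a local property. Convex functions are locally Lipschitz and have nonempty subdifferentials $\partial f(x)$; see [4, Sect. 2]. An *exhaustion function* is a function with compact sublevel sets. A set is *totally convex* if it contains every geodesic segment whose end points it contains.

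Let $Q\subset M$ be nonempty. A *description* of $Q$ is a convex function $f:M\to\mathbb R$ with $Q=\{f\le0\}$, and $Q$ is *describable* if it has one. Taking $f=\max_if_i$ shows that the describable sets are exactly the solution sets of the consistent CFPs of [3,4]. They are closed and totally convex. We call $f$ a *Slater description* if $\inf f<0$. We say that $f$ has an *error bound with exponent* $\theta\in\,]0,1]$ if, for some $c>0$,
$$d_Q\le c\,f_+^{\,\theta}\quad\text{on a neighbourhood of }Q.$$
Let $\theta(Q)$ be the supremum of these exponents over all descriptions of $Q$, with $\theta(Q):=0$ if there are none.

We use the following known results.

**Proposition 2.1**

(i) *A closed totally convex set is a topological submanifold, possibly with boundary* [19].

(ii) *Let $M$ be noncompact with $K\ge0$. Then $M$ has a convex exhaustion function, and the Busemann function $b_\gamma:=\lim_{t\to\infty}(t-d(\cdot,\gamma(t)))$ of each ray $\gamma$ is convex. If $n=2$, then $M$ is flat or homeomorphic to $\mathbb R^2$* [18,19].

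(iii) *If $M$ is noncompact with $K>0$, then $M$ has a smooth exhaustion function with positive definite Hessian* [20].

Let $Q$ be closed and totally convex. A unit vector $\nu\in T_xM$, with $x\in\partial Q$, is a *normal* of $Q$ if $\langle\nu,w\rangle\le0$ whenever $\exp_xw\in Q$. By total convexity it suffices to test short vectors $w$. Normals have the following properties.

- **(N1)** The set of normals is closed in $TM$. By the first variation formula, each $z\notin Q$ equals $\exp_x(d_Q(z)\nu)$ for some normal $\nu$. Hence every boundary point has a normal.
- **(N2)** For small $t>0$ we have $d_Q(\exp_xt\nu)=t$. Indeed, the open ball of radius $t$ about $\exp_xt\nu$ lies in $\exp_x\{w:\langle w,\nu\rangle>0\}$.
- **(N3)** If $u\perp\nu$ and $\exp_xu\in Q$, then $\exp_xu\in\partial Q$, because $\exp_x(u+t\nu)\notin Q$ for $t>0$. If $x$ is an inner point of a geodesic in $Q$, then all normals at $x$ are perpendicular to that geodesic.

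Along a geodesic $\sigma$ with parallel orthonormal normal fields $e_i$, we use the Fermi map
$$E(s,Y):=\exp_{\sigma(s)}\sum_iY^ie_i(s),\qquad Y\in\mathbb R^{n-1}.$$
It is a local diffeomorphism for small $|Y|$, and we compute in the pulled-back metric. Let $k_\sigma(s)$ be the least curvature of a plane containing $\sigma'(s)$.

Suppose now that $n=2$ and that $Q$ is compact. A *frame* of $Q$ is a triple $(x,u,\nu)$, where $\nu$ is a normal at $x$ and $u$ is a unit vector perpendicular to $\nu$. The frames form a compact set. A frame determines the geodesic $\tau(s):=\exp_xsu$, Fermi coordinates $(s,y)$ along $\tau$ with $\partial_y=\nu$ at $x$, and the function $\varrho:=d(x,\cdot)$. There are $r_0\in\,]0,1/4]$ and $c_0>0$ such that, for all frames, the following hold on $\mathbb B(x,2r_0)$.

- **(F1)** The function $y$ is 1-Lipschitz and has the sign of $\langle\exp_x^{-1}(\cdot),\nu\rangle$. Thus $y\le0$ on $Q$, and $y\le d_Q$ on $\mathbb B(x,r_0)$. The angle between $\exp_x^{-1}z$ and the line $\mathbb Ru$ is at most $2|y(z)|/\varrho(z)$.
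- **(F2)** The map $\exp_x$ is 2-Lipschitz, and $\nabla^2d(x',\cdot)^2\ge I$ for every $x'$ in the ball.
- **(F3)** We have $\|\nabla^2y\|\le c_0|y|$. If $K>0$ on $\partial Q$, then $\nabla^2y\ge-c_0y_+I$.

For (F3), write the metric as $G^2ds^2+dy^2$. Then $\nabla^2y=GG_y\,ds^2$, where $G_{yy}=-KG$, $G(s,0)=1$ and $G_y(s,0)=0$.

## 3 Auxiliary Results

The first lemma reduces our constructions to a neighbourhood of the set.

**Lemma 3.1** *Let $Q\ne M$ be compact and describable, and let $h$ be convex on a neighbourhood of $Q$. Then there is a convex function $f$ on $M$ with $f=h$ near $Q$ and $\{f\le0\}\subset\{h\le0\}$.*

*Proof* Let $F\ge0$ be a description of $Q$. Choose $\delta>0$ such that $\{d_Q\le\delta\}$ lies in the domain of $h$ and $S:=\{d_Q=\delta\}$ is nonempty. Put $2c:=\min_SF>0$. Convexity along minimal geodesics to $Q$ gives $F\ge2c$ outside $U_\delta$. Choose $A$ with $Ac>|h|$ on $\{d_Q\le\delta\}$. Set $f:=\max\{h,A(F-c)\}$ on $U_\delta$ and $f:=A(F-c)$ elsewhere. Then $f=A(F-c)$ near $S$, so $f$ is convex. Moreover, $f=h$ near $Q$, and $f>0$ outside $U_\delta$. □

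In the next two lemmas, $\sigma$ is a geodesic in a fixed compact set. The constants $c_1>0$ and $r_1\in\,]0,1]$ depend only on that set. Let $\theta\in\,]0,1[$, $p:=1/\theta$, and let $\phi$ be a $C^2$ function with $0\le\phi\le1$ and $|\phi'|\le1$. Where $\phi(s)>0$, put
$$v:=\frac{|Y|}{\phi(s)},\qquad B(s,Y):=\phi(s)^{1-p}|Y|^p=\phi(s)v^p.\tag{1}$$

**Lemma 3.2** *Let $Y=ye$ with $|e|=1$, $y>0$ and $v\le r_1$. Let $K_e$ be the curvature of the plane spanned by $\sigma'(s)$ and $e$. For the vector $X:=(\xi,\,v(\phi'\xi+\omega)e)$ at $(s,Y)$, where $\xi,\omega\in\mathbb R$, we have*
$$\left|\frac{\nabla^2B(X,X)}{p\,v^p}-\frac{(p-1)\omega^2}{\phi}+\big((1-\theta)\phi''+K_e\phi\big)\xi^2\right|\le c_1v\phi\,(\xi^2+\omega^2).\tag{2}$$

*Proof* In Fermi coordinates all Christoffel symbols are $O(|Y|)$. Moreover, $\Gamma^i_{ss}=(R(s)Y)^i+O(|Y|^2)$, where $R(s)$ is the Jacobi operator. Consider the geodesic with initial velocity $X$. Its $Y$-velocity is parallel to $Y$ and has length at most $v(|\xi|+|\omega|)$. Hence, initially,
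$$\ddot s=O(v\phi)(\xi^2+\omega^2),\qquad \ddot y=\langle\ddot Y,e\rangle=-K_ev\phi\,\xi^2+O(v^2\phi)(\xi^2+\omega^2).\tag{3}$$
Differentiating $\phi^{1-p}y^p$ twice gives
$$\ddot B=p(p-1)v^p\frac{\omega^2}{\phi}-(p-1)v^p\phi''\xi^2-(p-1)v^p\phi'\ddot s+pv^{p-1}\ddot y.$$
Substituting (3) yields (2). □

**Lemma 3.3** *Let $\sigma$ be defined on $[0,\ell]$. Suppose that $\phi$ vanishes exactly at $0$ and $\ell$, and that*
$$(1-\theta)\phi''+k_\sigma\phi\ge\eta\phi\quad\text{for some }\eta>0.\tag{4}$$
*Let $0<\bar v\le\min\{r_1,\eta/(2c_1)\}$ and $D:=\{(s,Y):0\le s\le\ell,\ |Y|\le\bar v\phi(s)\}$. Let $\psi(s):=b(2s-s^2)$, where either $b=0$, or $b>0$ and $\ell\le1$. If $f$ is convex, $A>0$ and $f\circ E\le A|Y|+\psi$ on $D$, then*
$$f\circ E\le A|Y|\,(v/\bar v)^{p-1}+\psi\quad\text{on }D\cap\{0<s<\ell\}.\tag{5}$$

*Proof* The right side of (5) equals $W:=A\bar v^{1-p}B+\psi$, which extends continuously to $D$. By assumption, $f\circ E\le W$ where $Y=0$ or $|Y|=\bar v\phi$. If (5) fails, then $f\circ E-W$ has a local maximum at a point with $0<v<\bar v$.

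Take $X$ there with $\xi=1$ and $\omega=0$. By (2) and (4), $\nabla^2B(X,X)<0$. By (3), $\nabla^2\psi(X,X)=b(-2+(2-2s)\ddot s)\le0$, provided that $r_1$ was chosen small enough. Thus $f\circ E-W$ is strictly convex along a short geodesic through its maximum point, which is impossible. □

The last lemma is related to the results of [12]; we give a direct proof.

**Lemma 3.4** *Let $M$ be noncompact and let $Q$ be closed and totally convex. There is no nonempty bounded open set $U$ with $U\cap Q=\emptyset$ and $\partial U\subset Q$.*

*Proof* Otherwise there are $T>0$ and a nonempty open set $V$ of unit vectors over $U$ whose geodesics lie outside $\overline U$ at time $T$. Each of these geodesics meets $Q$ at a positive time. By total convexity it does not meet $Q$ at a negative time, so its negative half stays in $U$. The images of $V$ under the geodesic flow at the times $0,-T,-2T,\dots$ therefore lie over $U$. They are pairwise disjoint, because the flow at time $T$ takes $V$ out of $\overline U$. They also have the same positive Liouville measure. This contradicts the boundedness of $U$. □

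## 4 Existence of Descriptions

**Theorem 4.1** *Let $M$ be a complete noncompact surface. Suppose that $K\ge0$, or that $M$ has a $C^2$ exhaustion function with positive definite Hessian. Then every nonempty compact totally convex set $Q\subset M$ is describable.*

*Proof* Let $C$ be the intersection of all describable sets containing $Q$. It is compact, since $M$ has a convex exhaustion function. By the Lindelöf property, $C=\bigcap_j\{f_j\le0\}$ for countably many convex functions $f_j$. With sufficiently small weights $a_j>0$, the function $\sum_ja_j(f_j)_+$ describes $C$. We show that $C=Q$.

*Step 1. If $(x,u,\nu)$ is a frame of $C$ and $x\notin Q$, then $\tau(s)\in C$ for all small $|s|$.*

Otherwise, after replacing $u$ by $-u$ if necessary, $\tau(s)\notin C$ for all $s>0$. Choose $r\le r_0$ such that $4c_0r^2<1$ and $\mathbb B:=\mathbb B(x,r)$ misses $Q$. Put
$$q:=d(\tau(-r),\cdot)^2-r^2/2,\qquad \psi:=y+\varepsilon q.$$
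On $C\cap\partial\mathbb B$ we have $y<0$, except possibly at $\tau(-r)$, where $q<0$. Hence $\psi<0$ on $C\cap\partial\mathbb B$ for small $\varepsilon>0$. At a point of $C\cap\mathbb B$ with $\psi\ge0$ we have $|y|\le4\varepsilon r^2$, so $\nabla^2\psi>0$ there by (F2) and (F3).

It follows that $\psi_+$, extended by zero outside $\mathbb B$, is convex near $C$. By Lemma 3.1, some convex function on $M$ vanishes on $Q$ and is positive at $x$. This contradicts $x\in C$.

*Step 2. If $\partial C\not\subset Q$, then $\partial C\setminus Q$ contains a geodesic half-line.*

Take a frame of $C$ with $x\notin Q$. The set $J:=\tau^{-1}(C)$ is a closed interval with $0$ in its interior, and $\tau(J)\subset\partial C$ by (N3). Let $s_1$ be a finite end point of $J$. By (N1) and (N3), there is a frame $(\tau(s_1),\tau'(s_1),\nu_1)$, so Step 1 forces $\tau(s_1)\in Q$. Since $Q$ is totally convex and $x\notin Q$, one half of $\tau$ misses $Q$. That half therefore lies in $\partial C\setminus Q$.

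*Step 3. Conclusion.*

If $M$ has an exhaustion function with positive definite Hessian, then no geodesic half-line is bounded. Hence $\partial C\subset Q$.

Suppose that $K\ge0$. If $M$ is flat, then $Q$ lifts to a convex subset of $\mathbb R^2$, and $d_Q$ is a description. Otherwise $M$ is a plane. By Proposition 2.1(i) and Lemma 3.4, $C$ is a point, an arc or a disc. Minimal geodesics from $Q$ to a divergent sequence subconverge to a ray $\gamma$ with $d_Q(\gamma(t))=t$. We have $b_\gamma\le0$ on $Q$, hence on $C$, while $b_\gamma(\gamma(t))=t$. Therefore $\gamma(0)\in Q\cap\partial C$.

Thus $\partial C\setminus Q$ lies in an arc, or in a circle with one point removed. A geodesic half-line in this set would be locally injective, hence monotone, hence convergent. This is impossible, so again $\partial C\subset Q$.

Finally, $C\setminus Q$ is open and bounded, and its boundary lies in $Q$. It is empty by Lemma 3.4. □

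In higher dimensions the theorem fails, even when both of its hypotheses hold.

**Theorem 4.2** *For every $n\ge3$ there are a complete hypersurface $M\subset\mathbb R^{n+1}$, diffeomorphic to $\mathbb R^n$ and with $K>0$, and distinct points $x^*,\bar x\in M$ with the following properties.*

(i) *The ball $\mathbb B(x^*,r)$ is totally convex for all sufficiently small $r\ge0$.*

(ii) *Every convex function $f$ on $M$ satisfies $f(\bar x)\le f(x^*)$.*

*In particular, $\{x^*\}$ and the small balls about $x^*$ are not describable.*

*Proof* We arrange that no geodesic loop is based at $x^*$, while three geodesics from $\bar x$ to $x^*$ have initial velocities with sum zero.

*Step 1. The hypersurfaces.*

Choose unit vectors $u_0,u_1,u_2,u_3\in\mathbb R^n$ with $u_1,u_2,u_3\perp u_0$ and $u_1+u_2+u_3=0$. Let $\mathcal G$ be the group of orthogonal maps that fix $u_0$ and permute $u_1,u_2,u_3$. Choose a smooth, compactly supported, $\mathcal G$-invariant function $\chi\ge0$ on $\mathbb R^n$ whose zeros on the unit sphere are exactly the three half circles
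$$\{\cos s\,u_0+\sin s\,u_i:0\le s\le\pi\},\qquad i=1,2,3.$$
Since $\chi\ge0$ has a bounded Hessian, $|\nabla\chi|^2\le c\chi$ for some $c$.

For small $\varepsilon>0$, choose a smooth function $\beta$ with $\beta=0$ on $[0,\infty[$, $0\le\beta''\le2$, and $\beta''=2$ on $]-\infty,-\varepsilon^2]$. For $\eta\ge0$ define
$$\Phi(\xi,t):=|\xi|^2+\beta(t)+(\varepsilon\chi(\xi)+\eta)(e^{-t}-1),\qquad M_\eta:=\{t>-2,\ \Phi=1\}.$$
The mixed term of the Hessian is controlled by $2|\dot t\langle\nabla\chi,\dot\xi\rangle|\le\chi\dot t^2+c|\dot\xi|^2$. Hence, for small $\varepsilon$ and $t\ge-2$,
$$D^2\Phi\big((\dot\xi,\dot t),(\dot\xi,\dot t)\big)\ge|\dot\xi|^2+\eta e^{-t}\dot t^2.$$
Moreover, $\Phi>1$ on $\{t=-2\}$, and $\Phi\le0$ on $\{0\}\times[0,\infty[$. So $M_\eta$ is the smooth boundary of an unbounded convex body that contains no line. It is complete and diffeomorphic to $\mathbb R^n$, and it has $K>0$ if $\eta>0$.

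Its geodesics $z=(\xi,t)$ satisfy
$$z''=-\mu\nabla\Phi,\qquad\mu:=\frac{D^2\Phi(z',z')}{|\nabla\Phi|^2}\ge0.\tag{6}$$
Since $\partial_t\Phi\le0$, the height $t$ is convex along every geodesic.

*Step 2. For small $\varepsilon$, every geodesic $z$ of $M_0$ starting at $P:=(u_0,0)$ has $t(3\pi/2)>0$ and never returns to $P$.*

Suppose that $t\le0$ on $[0,T]$, where $T\le3\pi/2$. On this interval, with constants independent of $z$ and $\varepsilon$,
$$|z|=1+O(\varepsilon),\qquad\nabla\Phi=2z+O(\varepsilon),\qquad\mu=\tfrac12-\tfrac14(2-\beta''(t))\,t'^2+O(\varepsilon).$$
The convex function $t$ has at most two monotone pieces, so $\int_0^T(2-\beta''(t))t'^2ds\le4\varepsilon^2$. Thus $\int_0^T|z''+z|\,ds=O(\varepsilon)$, and
$$z(s)=\cos s\,P+\sin s\,z'(0)+O(\varepsilon)\quad\text{in }C^1[0,T].\tag{7}$$
Note that $z'(0)\perp P$.

Assume that $t(3\pi/2)\le0$. By convexity we may take $T=3\pi/2$. Evaluating (7) at $\pi/2$ and $3\pi/2$ gives $t'(0)=O(\varepsilon)$. Hence $t,t'=O(\varepsilon)$, and $\xi(s)=\cos s\,u_0+\sin s\,u+O(\varepsilon)$ for a unit vector $u\perp u_0$. Since $|\beta'(t)-2t|\le2\varepsilon^2$ for $t\le0$, Eq. (6) gives
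$$t''+t=\tfrac\varepsilon2\,\chi(\cos s\,u_0+\sin s\,u)+O(\varepsilon^2).$$
Multiplying by $-\cos s$ and integrating by parts, we get
$$t(\pi/2)+t(3\pi/2)=\frac\varepsilon2\int_{\pi/2}^{3\pi/2}\chi(\cos s\,u_0+\sin s\,u)\,|\cos s|\,ds+O(\varepsilon^2).$$
The vectors $u$ and $-u$ cannot both belong to $\{u_1,u_2,u_3\}$. So the integral is positive, and by compactness it has a positive lower bound independent of $u$. For small $\varepsilon$ this contradicts $t\le0$.

If $z(T)=P$ with $T>0$, then $t\le0$ on $[0,T]$, so $T<3\pi/2$. Now (7) gives $T=O(\varepsilon)$, and then $\langle z',z'(0)\rangle>0$ on $[0,T]$. This is incompatible with $z(T)=z(0)$. We fix $\varepsilon$ from now on.

*Step 3. If $\eta$, $r$ and $|x-P|$ are small, where $x\in M_\eta$, then $\mathbb B(x,r)$ is totally convex in $M_\eta$.*

Otherwise there are $\eta_j,r_j\to0$, points $x_j\to P$, and geodesics $z_j:[0,T_j]\to M_{\eta_j}$ that have their end points in $\mathbb B(x_j,r_j)$ but leave this ball. The convexity radii near $P$ are uniformly positive, so $\inf_jT_j>0$. By Step 2 and continuous dependence in (6), the heights $t_j(3\pi/2)$ of the extended geodesics are eventually bounded below by a positive constant. Since $t_j$ is convex and $t_j(0),t_j(T_j)\to0$, we get $T_j\le3\pi/2$ for large $j$. A subsequence then converges to a geodesic loop of $M_0$ at $P$, contrary to Step 2.

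*Step 4. The two points.*

The point $\bar x:=(-u_0,0)$ lies on every $M_\eta$, and the vectors $(u_i,0)$, $i=1,2,3$, are tangent there. Let $\gamma_i$ be the corresponding geodesics. For $\eta=0$,
$$\gamma_1(s)=(-\cos s\,u_0+\sin s\,u_1,\,0)\quad\text{on }[0,\pi],$$
because $\nabla\Phi=2z$ along this curve. So, for small $\eta>0$, the function $\langle\gamma_1,(u_1,0)\rangle$ has a zero $s_\eta$ near $\pi$, and $x^*:=\gamma_1(s_\eta)$ is near $P$. Step 3 gives (i) for $M:=M_\eta$.

The group $\mathcal G$ acts on $M$ by isometries fixing $\bar x$. It contains the map that equals $I$ on $\operatorname{span}\{u_0,u_1\}$ and $-I$ on the orthogonal complement. Hence $\gamma_1$ stays in $\operatorname{span}\{u_0,u_1\}\times\mathbb R$, and $x^*\in\mathbb Ru_0\times\mathbb R$ is fixed by $\mathcal G$. Therefore $\gamma_i(s_\eta)=x^*$ for $i=1,2,3$. If $f$ is convex and $g\in\partial f(\bar x)$, then
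$$f(x^*)\ge f(\bar x)+s_\eta\langle g,(u_i,0)\rangle,\qquad i=1,2,3.$$
Adding these three inequalities proves (ii). □

## 5 Error Bounds

For a geodesic segment $\sigma:[a,b]\to M$ define
$$\Lambda(\sigma):=\sup_{0\ne\phi\in H^1_0(a,b)}\frac{\int_a^bk_\sigma\phi^2\,ds}{\int_a^b\phi'^2\,ds},$$
with $\Lambda(\sigma):=0$ if $a=b$. Rapidly oscillating test functions show that $\Lambda(\sigma)\ge0$. Rescaling to a fixed interval shows that $\Lambda$ is continuous in $a$ and $b$. If $k_\sigma\equiv1$, then $\Lambda(\sigma)=(b-a)^2/\pi^2$. Let $\Lambda(Q)$ be the supremum of $\Lambda(\sigma)$ over all geodesic segments $\sigma$ in $\partial Q$.

**Theorem 5.1** *Let $n\ge2$, let $\sigma:[0,\ell]\to M$ be a geodesic, and let $f$ be convex with $f\le0$ on $\sigma$. If $\theta\in\,]0,1[$ and $\theta>1-\Lambda(\sigma)$, then for each $s\in\,]0,\ell[$,*
$$f_+(E(s,Y))=O(|Y|^{1/\theta})\quad\text{as }Y\to0.\tag{8}$$
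*Consequently, $\theta(Q)\le(1-\Lambda(Q))_+$ for every describable set $Q\ne M$.*

*Proof* Since $\Lambda(\sigma)>1-\theta$, the lowest Dirichlet eigenvalue $-\eta$ of $-(1-\theta)\frac{d^2}{ds^2}-k_\sigma$ on $[0,\ell]$ is negative. A small multiple $\phi$ of its positive eigenfunction satisfies (4) and the normalization of Sect. 3. Apply Lemma 3.3 with $b=0$ and with $A$ a Lipschitz constant of $f$ near $\sigma$. This gives (8).

Now let $f$ describe $Q$ and let $\sigma$ lie in $\partial Q$. Take a normal $\nu$ at $x:=\sigma(\ell/2)$. It is perpendicular to $\sigma$ by (N3). For small $t>0$, (N2) and (8) give
$$d_Q(\exp_xt\nu)=t,\qquad f(\exp_xt\nu)=O(t^{1/\theta}).\tag{9}$$
This excludes every exponent larger than $\theta$. Letting $\theta$ decrease to $(1-\Lambda(\sigma))_+$ completes the proof. □

On surfaces there is no other obstruction. The next theorem makes no assumption on the sign of $K$ or on the smoothness of $\partial Q$.

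**Theorem 5.2** *Let $M$ be a complete surface, and let $Q\ne M$ be compact and describable. Suppose that $\partial Q$ contains no geodesic half-line. Then*
$$\theta(Q)=(1-\Lambda(Q))_+.$$

*Proof* Let $0<\theta<1-\Lambda(Q)$ and $p:=1/\theta$. By Theorem 5.1, it suffices to construct a description with exponent $\theta$.

*Step 1. A convex function for each frame.*

Fix a frame $(x,u,\nu)$. By (N3) and the hypothesis, $J:=\tau^{-1}(Q)$ is a compact interval with $\tau(J)\subset\partial Q$. Choose
$$a'<a<\min J\le\max J<b<b'\quad\text{with}\quad\Lambda(\tau|_{[a',b']})<1-\theta.$$
The lowest Dirichlet eigenvalue of $-(1-\theta)\frac{d^2}{ds^2}-K\circ\tau$ on $[a',b']$ is positive. So a multiple $\phi$ of its eigenfunction satisfies
$$0<\phi\le1,\qquad|\phi'|\le1,\qquad(1-\theta)\phi''+(K\circ\tau)\phi<0\quad\text{on }[a,b].$$
Let $B$ be given by (1). Since $n=2$, every tangent vector has the form used in Lemma 3.2. Hence, for small $r>0$,
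$$\nabla^2B\ge0\quad\text{on }[a,b]\times\,]0,r].\tag{10}$$

Since $\Lambda(\tau|_{[a',b']})<1$, this segment has no conjugate points. So the solution of $j''+(K\circ\tau)j=0$, $j(0)=0$, $j'(0)=1$, has $j(s)/s>0$ on $[a,b]$. By the inverse function theorem, for small $y$ we can write $E(s,y)=\exp_xw(s,y)$ with
$$w(s,0)=su,\qquad\partial_yw(s,0)=\frac{s}{j(s)}\,\nu.$$
Thus $\langle w(s,y),\nu\rangle>0$ for small $y>0$. After reducing $r$, we obtain
$$E(s,y)\notin Q\ \text{ on }[a,b]\times\,]0,r],\qquad E(a,0),\,E(b,0)\notin Q.\tag{11}$$
The strict inequalities used above persist for nearby frames. So, after reducing $r$ once more, (10) and (11) hold with the same $a,b,r,\phi$ on a compact neighbourhood of the given frame.

*Step 2. Gluing.*

Cover the set of frames by finitely many of these neighbourhoods. By (11) and compactness, there is $\delta>0$ such that $d_Q\circ E>\delta$ on the sides $s=a$, $s=b$ and $y=r$ of all the resulting rectangles $[a,b]\times[0,r]$. For $z\in U_\delta$, let $h(z)$ be the maximum of $0$ and of all values $B(s,y)$ with $E(s,y)=z$. Here we range over the finitely many neighbourhoods, their frames and their rectangles. By compactness, the maximum is attained and $h$ is upper semicontinuous.

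If $h(z)>0$, it is attained in the interior of a rectangle. By (10), a local branch of $B\circ E^{-1}$ is then a convex minorant of $h$ near $z$, with equality at $z$. If $h(z)=0$, the zero function is such a minorant.

It follows that $h$ is convex. Otherwise, along some geodesic with parameter $t$, the function $h+\varepsilon t^2$ minus an affine function would have an interior maximum for some $\varepsilon>0$. The same would hold locally with $h$ replaced by its convex minorant, which is impossible.

By (11), $h=0$ on $Q$. By (N1), each $z\in U_\delta\setminus Q$ equals $E(0,d_Q(z))$ for some frame, and $d_Q(z)<\delta<r$. Hence $h(z)\ge d_Q(z)^p$. Lemma 3.1 now gives the required description. □

**Corollary 5.1** *Let $M$ be a complete noncompact surface with $K>0$, and let $Q$ be nonempty, compact and totally convex. Then $\theta(Q)=(1-\Lambda(Q))_+$. If $K=1$ on $\partial Q$ and $\ell$ is the length of the longest geodesic in $\partial Q$, then*
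$$\theta(Q)=\Big(1-\frac{\ell^2}{\pi^2}\Big)_+.$$

*Proof* By Proposition 2.1(iii), no geodesic half-line is bounded. Apply Theorems 4.1 and 5.2. □

**Example 5.1** Extend a cap of the unit sphere, of angular radius less than $\pi/2$, to a complete noncompact surface of revolution with $K>0$. The cap is a sublevel set of the height, which is a convex function. So its closed spherically convex subsets are totally convex. One of them, for a large enough cap, is the octant $Q=\{t_1,t_2,t_3\ge0\}\cap\mathbb S^2$, which appears as an example in [4, Sect. 2]. Its sides have length $\pi/2$, so $\theta(Q)=3/4$.

The obstruction also limits each step of the algorithm, whichever description is used.

**Corollary 5.2** *Let $f$ describe $Q\ne M$, and let $\theta\in\,]0,1[$ satisfy $\theta>1-\Lambda(Q)$. There are points $z\notin Q$, arbitrarily close to $Q$, such that*
$$\frac{f(z)}{\|g\|}<\theta\,d_Q(z)\quad\text{for all }g\in\partial f(z).$$
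*Hence a subgradient projection step of length $\alpha f(z)/\|g\|$, with $\alpha>0$, leads from $z$ to a point $z^+$ with $d_Q(z^+)>(1-\alpha\theta)d_Q(z)$.*

*Proof* Choose $\sigma$ in $\partial Q$ with $\theta>1-\Lambda(\sigma)$, and put $H(t):=f(\exp_xt\nu)$ as in (9). Every subgradient at $\exp_xt\nu$ has norm at least the left derivative $H'_-(t)$. If the claim failed for all small $t$, then $H\ge\theta tH'_-$. Integration would give $H(t)\ge ct^{1/\theta}$ with $c>0$. This contradicts (9) for a slightly smaller $\theta$. □

## 6 The Slater Condition

In positive curvature, Corollary 5.1 shows that $\theta(Q)=1$ exactly when $\partial Q$ contains no nontrivial geodesic segment. Whether the exponent $1$ is attained is a finer question. For a frame $(x,u,\nu)$ and $\varepsilon\in\,]0,1]$, set
$$\ell_u(\varepsilon):=\sup\{t\in[0,1]:\exp_xtw\in Q\text{ for some unit vector }w\text{ with }\angle(w,u)\le\varepsilon\}.$$
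This is the length, truncated at $1$, of the longest chord that is tangent up to the angle $\varepsilon$. It is nondecreasing in $\varepsilon$. Define
$$\mathcal D(Q):=\sup_{(x,u,\nu)}\int_0^1\ell_u(\varepsilon)^2\,\frac{d\varepsilon}{\varepsilon}.$$

**Theorem 6.1** *Let $M$ be a complete surface. Let $Q\ne M$ be a compact describable set with nonempty interior, and suppose that $K>0$ on $\partial Q$. The following are equivalent.*

(i) *$Q$ has a Slater description.*

(ii) *$Q$ has a description with an error bound of exponent $1$.*

(iii) *$\mathcal D(Q)<\infty$.*

By Theorem 4.1, this applies to every compact totally convex set with interior points on a complete noncompact surface with $K>0$.

*Proof* **(i)⇒(ii).** Let $f(o)<0$. Convexity along a minimal geodesic from $z\notin Q$ to $o$ gives $d_Q(z)\le d(z,o)f(z)/|f(o)|$.

**(ii)⇒(iii).** Replace the description by a multiple of its positive part. Then there are $r\in\,]0,r_0]$, $L\ge1$ and $\kappa>0$ such that $f\ge d_Q$ and $f$ is $L$-Lipschitz on $U_{2r}$, and $K\ge\kappa$ within distance $r$ of $\partial Q$. Fix a frame and write $f(s,y)$ for $f\circ E$. All constants below are independent of the frame. Put
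$$v_j:=\exp(-2^j),\qquad\lambda_j:=\tfrac14(1+2^{-j})\min\{\ell_u(v_{j+2}),r\}.$$
Then $v_{j+1}=v_j^2$ and $\lambda_{j+1}\le(1-2^{-j-2})\lambda_j$. Comparing $\tau$ with a chord of $Q$ and using (F2), we get
$$0\le f(s,0)\le2Lv_{j+2}\,s\le\psi_j(s):=2Lv_{j+2}(2s-s^2)\quad\text{on }[0,\lambda_j].\tag{12}$$

Consider the indices with $\lambda_j>0$; they form an initial segment. For these, put
$$\phi_j(s):=\frac{\lambda_j}{\pi}\sin\frac{\pi s}{\lambda_j},\qquad p_j:=1+\frac{\kappa\lambda_j^2}{2\pi^2}.$$
Then (4) holds with $\theta=1/p_j$ and $\eta=\kappa/2$. Moreover, $\phi_{j+1}\le\phi_j$ on $[0,\lambda_{j+1}]$, and $\phi_j(s)\ge s(1-s/\lambda_j)$. Choose $j_0$ such that, for $j\ge j_0$, the value $\bar v=v_j$ is admissible in Lemma 3.3 and $e_j:=2^{j+4}Lv_{j+1}\le1/2$.

Set $A_{j_0}:=L$ and, for $j\ge j_0$,
$$A_{j+1}:=\sup\left\{\frac{f(s,\pm v_{j+1}\phi_j(s))}{v_{j+1}\phi_j(s)}:0<s\le(1-2^{-j-2})\lambda_j\right\}.$$
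By (F1), $f\ge d_Q\ge y$, so $A_{j+1}\ge1$. We also have
$$f(s,y)\le f(s,0)+A_j|y|\quad\text{for }0\le s\le\lambda_j,\ |y|\le v_j\phi_j(s).\tag{13}$$
For $j=j_0$ this is the Lipschitz bound. For larger $j$ it follows from the definition of $A_j$ and the convexity of $f\ge0$ along the geodesics $s=\mathrm{const}$.

By (12) and (13), Lemma 3.3 applies with $A=A_j$ and $\psi=\psi_j$. Evaluate (5) at $|y|=v_{j+1}\phi_j(s)$. In the range that defines $A_{j+1}$ we have $\phi_j(s)\ge2^{-j-2}s$ and $\psi_j(s)\le4Lv_{j+2}s$. Therefore
$$A_{j+1}\le A_j\exp\big(-2^j(p_j-1)\big)+e_j.$$
In particular, all $A_j$ are finite. Since $A_{j+1}-e_j\ge A_{j+1}\exp(-2e_j)$, it follows that
$$2^j(p_j-1)\le\log A_j-\log A_{j+1}+2e_j.$$
Summing over $j$ gives
$$\frac{\kappa}{2\pi^2}\sum_{j\ge j_0}2^j\lambda_j^2\le\log L+2\sum_{j\ge j_0}e_j<\infty.$$
Finally, $\ell_u(v_{j+2})\le4\lambda_j/r$, so
$$\int_{v_{j+3}}^{v_{j+2}}\ell_u(\varepsilon)^2\,\frac{d\varepsilon}\varepsilon\le2^{j+2}\Big(\frac{4\lambda_j}r\Big)^2.$$
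The integral over $[v_{j_0+2},1]$ is at most $2^{j_0+2}$. This proves (iii).

**(iii)⇒(i).** Choose $r\le r_0$ and $o\in Q$ with $d(o,\partial Q)>r$. For a frame $(x,u,\nu)$, put $\ell:=\max\{\ell_u,\ell_{-u}\}$. By monotonicity, $\ell(\varepsilon)^2\log(1/\varepsilon)\le2\mathcal D(Q)$. So there is $\varepsilon_0\in\,]0,1/2]$, independent of the frame, with
$$\ell(2\varepsilon_0)<r/2,\qquad2c_0\ell(\varepsilon_0)^2\le1/2.$$
If $z\in Q\cap\mathbb B(x,2r)$ and $y+\varepsilon\varrho^2\ge0$ at $z$, then the angle in (F1) is at most $2\varepsilon\varrho\le\varepsilon$. Hence
$$y+\varepsilon\varrho^2\ge0\ \Longrightarrow\ \varrho\le\ell(\varepsilon)\qquad\text{on }Q\cap\mathbb B(x,2r).\tag{14}$$

Put $\varepsilon_j:=2^{-j}\varepsilon_0$, $\ell_j:=\ell(\varepsilon_j)$, $a_0:=1$ and $a_j:=a_{j-1}(1-2c_0\ell_{j-1}^2)$. Since $\sum_j\ell_j^2\le2\mathcal D(Q)/\log2$, all $a_j$ are bounded below by a number $\bar a>0$ independent of the frame. Define
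$$P_j:=a_j\big(y+\varepsilon_j(\varrho^2-\ell_j^2)\big),\qquad\delta:=\min\{\varepsilon_0/c_0,\ \varepsilon_0r^2/16\}.$$
By (14) and (F1), $P_j\le0$ on $Q\cap\mathbb B(x,r)$.

We claim that $\sup_jP_j$ is convex on $U_\delta\cap\{\varrho<r\}$. By (F2) and (F3), $P_j$ is convex on $\{y<\varepsilon_j/c_0\}$. For $j=0$ this set contains the whole region, because $y\le d_Q<\delta$. If $j\ge1$ and $y\ge\varepsilon_j/c_0$, then
$$P_{j-1}-P_j\ge2c_0a_{j-1}\ell_{j-1}^2\,y-2a_{j-1}\varepsilon_j\ell_{j-1}^2+a_{j-1}\varepsilon_j\varrho^2>0.$$
Thus, near any point, each finite maximum $\max_{j\le N}P_j$ is a maximum of convex functions. Letting $N\to\infty$ proves the claim.

Next, let $z\in U_\delta$ with $3r/4\le\varrho(z)\le r$. A nearest point of $Q$ to $z$ has $r/2\le\varrho\le2r$. By (14) with $\varepsilon=2\varepsilon_0$, we have $y+\varepsilon_0\varrho^2\le-\varepsilon_0r^2/4$ at that point. This function is 2-Lipschitz, so
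$$P_j(z)\le-\eta\quad\text{for all }j,\qquad\text{where }\eta:=\bar a\varepsilon_0r^2/8.$$
Consequently, $\max\{-\eta,\sup_jP_j\}$, extended by $-\eta$ outside $\mathbb B(x,r)$, is convex on $U_\delta$.

Let $h$ be the supremum of these uniformly bounded functions over all frames. Then $h$ is convex on $U_\delta$, $h\le0$ on $Q$, and $h(o)=-\eta$. If $z\in U_\delta\setminus Q$, then (N1) provides a frame with $y(z)=d_Q(z)$. For this frame $P_j(z)\ge\bar a\,d_Q(z)-\varepsilon_j$, so $h(z)\ge\bar a\,d_Q(z)>0$. Lemma 3.1 now yields a Slater description. □

**Example 6.1** Work in the cap of Example 5.1. Central projection takes geodesics to lines, and distorts lengths and angles by bounded factors. Let $Q$ correspond to a smooth plane convex body whose boundary has positive curvature except at one point. Suppose that, near this point, the boundary is the graph of
$$H(s)=\exp(-|s|^{-\beta}),\qquad\beta>0.$$
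Since $H''\ge H$ near $0$, Taylor's formula gives
$$H(s+t)-H(s)-tH'(s)\ge\tfrac18t^2H(t/8)$$
for small $s$ and $t$. Hence $\ell_u(\varepsilon)\le c(\log(1/\varepsilon))^{-1/\beta}$ for all frames and all small $\varepsilon$. The chords from the flat point give the reverse inequality there, with another constant.

So $Q$ has a Slater description if and only if $\beta<2$. For $\beta\ge2$, the body $Q$ is smooth and strictly convex, and $\theta(Q)=1$. Yet no CFP with solution set $Q$ satisfies the hypothesis of the finite termination theorems of [3,4].

## 7 Conclusions

In positive curvature, writing a feasibility problem in terms of convex inequalities is a real restriction. For compact totally convex sets on complete noncompact surfaces of positive curvature, we have measured it exactly. A description always exists, the supremum of the error bound exponents is $(1-\Lambda(Q))_+$, and for sets with interior points the Slater condition can be arranged precisely when $\mathcal D(Q)<\infty$. In dimensions $n\ge3$, the upper bound on the exponent persists, but a description need not exist. We have not constructed descriptions of unbounded sets, and we do not know the exact exponent or a criterion for the Slater condition when $n\ge3$.
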